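# Learning Conditional Means under Oblivious Corruptions at Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression when an oblivious adversary adds unbounded corruptions to all but an $\alpha$ fraction of the labels. The clean labels are bounded, and their distribution may depend on the covariates in any way. Standard robust losses are then inconsistent, and the best published guarantee, which treats just two covariate values, has error of order $1/\log n$. We show that the corruptions can be undone by a bounded transformation of the labels, which can be learned in polynomial time from the labels alone. Least squares on the transformed labels learns any finite class $\mathcal F$, up to an unidentifiable constant, with squared error $\widetilde O(\log|\mathcal F|/(\alpha^2n))$. This is optimal up to logarithmic factors, and so is the regret that it yields for contextual bandits. For two covariate values we determine the exact dependence on $n$. The minimax error is $n^{-1/2}$ if an $\alpha$ fraction of the corruptions vanish, and $n^{-1/2}\log n/\log\log n$ if they are merely bounded. The proofs rest on a new inequality for convolutions, obtained by stopping a random walk on frequencies at a randomized threshold.

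## 1 Introduction

The subject of this paper is the estimation of a conditional mean $\mathbb E[Z\mid X]$ from labels $Y=Z+B$. The corruption $B$ is chosen without looking at the data. It can be arbitrarily large, and it can affect almost every sample. Examples include a click count inflated by bots that ignore the page, or a reward shifted by shocks unrelated to the action. Apart from boundedness we assume nothing about the clean label $Z$. In particular, its variance and skew may change with $X$, as they do for binary labels.

We want an estimator with three properties: (a) (**generality**) it handles any function class and any covariate distribution, (b) (**statistical efficiency**) its error is nearly optimal in both the sample size $n$ and the clean fraction $\alpha$, and (c) (**computational efficiency**) it costs polynomial time beyond one least squares fit.

Existing methods achieve (b) for linear models when the noise is independent of the covariates or symmetric (Suggala et al., 2019; d'Orsi et al., 2021). Under those assumptions a robust center of $Y$ given $X$ moves in step with the mean. Without them it does not. The only proved guarantee that we know of in this case is due to Diakonikolas et al. (2023b). They treat two covariate values, a task they call *noisy location estimation*, and their bound for error $\epsilon$ is $(1/\alpha)^{O(1/\epsilon)}$ samples.

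This leaves the following question open: *Can conditional means be learned at their usual rates when almost all labels are obliviously corrupted and the noise depends on the covariates?*

We show that they can. The reason is a structural fact. If $B$ has an atom of mass $\alpha$, then there is a function $\psi$ with $|\psi|=\widetilde O(1/\alpha)$ such that
$$\mathbb E\,\psi(z+B)=z\qquad\text{for every } z\in[-1,1].$$
This holds whatever the remaining mass does. Thus $\psi(Y)$ is a bounded label with exactly the right conditional mean.

The function $\psi$ depends on the law of $B$, which is unknown and in general not identifiable. Our algorithm, ShiftCal, finds an adequate substitute. It shifts the observed labels by known amounts and looks for a small function whose empirical average reproduces each shift. This step uses no covariates and no exploration, so it also applies to contextual bandits.

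For noisy location estimation we give a second estimator, CrossConv, whose dependence on $n$ is exactly optimal. It extends to clean labels with only a finite moment.

**Paper Organization.** Section 2 states the model and the main results, and Section 3 reviews earlier work. Section 4 gives the algorithms, and Section 5 gives the inequality behind them. Sections 6 and 7 treat contextual bandits and heavy-tailed labels. Section 8 concludes. Complete proofs are in the appendix.

## 2 Problem Setup and Main Results

Let $(X_t,Z_t)$, $t=1,\dots,n$, be i.i.d. copies of a pair $(X,Z)$ with $Z\in[-1,1]$. Put $f^*(x)=\mathbb E[Z\mid X=x]$. We observe $X_t$ and
$$Y_t=Z_t+B_t. \tag{1}$$
The corruptions $B_1,\dots,B_n$ are independent of each other and of the clean data. They may be i.i.d., or they may be arbitrary fixed numbers.

Let $P=\frac1n\sum_t\mathrm{Law}(B_t)$. We write $P\in\mathcal P(\alpha,h)$ if $P$ gives mass at least $\alpha$ to some closed interval of length $2h$. The case $h=0$ covers an adversary who leaves $\alpha n$ labels untouched. The case $h=1$ also covers continuous laws such as the Cauchy distribution.

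Moving a constant from $Z$ to $B$ does not change the data. We therefore evaluate estimators up to an additive constant, on two tasks.

- **Regression.** The error of $\hat f$ is $\mathrm{Var}(\hat f-f^*)=\min_{c}\mathbb E_X(\hat f(X)-f^*(X)-c)^2$.
- **Noisy location estimation.** Here $X$ is uniform on $\{0,1\}$ and the target is $\theta=f^*(1)-f^*(0)$. The minimax risk is $\mathcal R(n,\alpha,h)=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|$, where the supremum is over all instances with $P\in\mathcal P(\alpha,h)$.

**Notation.** The letters $c,C$ denote positive universal constants, and $\mathrm i=\sqrt{-1}$. The characteristic function of $P$ is $\varphi(\omega)=\int e^{\mathrm i\omega b}\,dP(b)$. We set
$$L=\ln(e/\alpha),\qquad \Lambda(x)=\frac{x}{\ln(1+x)},\qquad \Lambda(0)=1 .$$
The function $\Lambda$ is increasing. It satisfies $\Lambda(2x)\le2\Lambda(x)$ and $\sqrt{1+x}\le\Lambda(x)\le1+x$.

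### 2.1 Main Results

**Theorem 1 (Regression).** *Let $P\in\mathcal P(\alpha,1)$ and $n\ge\max(C,\alpha^{-2})$. Let $\mathcal F$ be a finite class of functions with values in $[-1,1]$. ShiftCal uses $\mathrm{poly}(n)$ time and one least squares fit over $\mathcal F$ with an intercept. With probability at least $1-n^{-5}$, its output satisfies*
$$\mathrm{Var}(\hat f-f^*)\le C\min_{f\in\mathcal F}\mathrm{Var}(f-f^*)+CL^4\ln^2 n\cdot\frac{\ln(n|\mathcal F|)}{\alpha^2n}.$$
*Conversely, let $\alpha\le1/4$ and $1\le d\le\alpha^2n$. There is a class of size $2^d$ such that every estimator has expected error at least $cd/(\alpha^2n)$ on some instance with $f^*\in\mathcal F$ and $P\in\mathcal P(\alpha,0)$.*

**Remarks:** a) Up to logarithms, the corruptions replace $n$ by $\alpha^2n$ in the usual bound. The same price is paid in linear regression with independent noise (d'Orsi et al., 2021).

b) ShiftCal does not need to know $\alpha$.

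c) The theorem does not require $f^*\in\mathcal F$. It therefore applies to an infinite class by taking $\mathcal F$ to be a cover of that class.

d) Our bounds scale with the range of the clean labels, here normalized to $[-1,1]$. The bounds for linear models with independent noise do not depend on the size of $f^*$.

**Theorem 2 (Noisy location estimation).** *For $\alpha\le1/4$, $h\in[0,1]$ and $n\ge\alpha^{-2}$,*
$$\frac cL\cdot\frac{\Lambda(h\ln n)}{\alpha\sqrt n}\ \le\ \mathcal R(n,\alpha,h)\ \le\ CL^2\cdot\frac{\Lambda(h\ln n)}{\alpha\sqrt n}.$$
*Given $\alpha$ and $h$, CrossConv attains the upper bound in $\mathrm{poly}(n)$ time.*

**Remarks:** a) For fixed $\alpha$ the two bounds match. The rate is $n^{-1/2}$ at $h=0$ and $n^{-1/2}\ln n/\ln\ln n$ at $h=1$. It is parametric precisely when $h=O(1/\ln n)$.

b) In particular, some logarithmic dependence on $n$ is unavoidable in the setting of Theorem 1.

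| Paper | Model | Clean noise | Squared error |
|---|---|---|---|
| Suggala et al. (2019) | linear, $\alpha\gtrsim1/\log\log n$ | independent of $X$ | $\widetilde O(d/(\alpha^2n))$ |
| d'Orsi et al. (2021) | linear | independent or symmetric | $O(d/(\alpha^2n))$ |
| Diakonikolas et al. (2023b) | two groups | depends on $X$, finite variance | $O_\alpha(1/\log^2n)$ |
| **Theorem 1** | any class | depends on $X$, bounded | $\widetilde O(\log\lvert\mathcal F\rvert/(\alpha^2n))$ |
| **Theorem 2**, $h=0$ | two groups | depends on $X$, bounded | $O(L^4/(\alpha^2n))$ |

*Table 1: Guarantees under oblivious corruptions. For linear models, $d$ is the dimension.*

## 3 Related Work

**Oblivious Corruptions.** Consistent linear regression in this model was developed by Tsakonas et al. (2014), Bhatia et al. (2017), Suggala et al. (2019) and d'Orsi et al. (2021). Diakonikolas et al. (2023a) treat generalized linear models with independent additive noise. Compton and Schramm (2026) study linear regression with unknown noise variances or an unknown noise law.

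Two works are closest to ours. Suggala et al. (2019) truncate residuals at a randomized threshold inside a sparsely populated interval. They remark, without proof, that conditionally centered noise suffices for their linear estimator. Diakonikolas et al. (2023b) introduce noisy location estimation and also truncate in a sparse interval. The interval needed for bias $\epsilon$ can lie at distance exponential in $1/\epsilon$, which explains their sample bound. They allow an unbounded shift, which they first localize by a median. We normalize the shift to be bounded.

**Noise Correction and Deconvolution.** Unbiased surrogates for noisy labels are standard in classification with known flip rates (Natarajan et al., 2013). Kotekal and Gao (2025) use Fourier methods against additive contamination of Gaussian data. In our problem both factors of the convolution are unknown. The identity underlying CrossConv is the cross-relation from blind channel identification (Xu et al., 1995). Our contribution there is the stability bound.

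**Harmonic Analysis.** Theorem 4 below is related to the Logvinenko–Sereda theorem (see Kovrijkine, 2001). That theorem recovers a band-limited function from a set that is thick at a known scale. An atom of $P$ makes $\{|\varphi|\ge\alpha/2\}$ thick only at a scale depending on $P$, so it gives no uniform bound. We instead combine a classical bound on logarithmic integrals (see Koosis, 1988) with the counting argument behind the recurrence formula of Kac (1947). Both are proved here in the form that we need.

**Bandits.** Semiparametric bandits allow a bounded shift common to all actions (Krishnamurthy et al., 2018). Models with adversarial corruptions allow action-dependent changes but charge for their total size (Lykouris et al., 2018; Tani and Futami, 2026). Our regret does not depend on the size of the corruptions.

## 4 Algorithms

### 4.1 ShiftCal: Calibrating on Known Shifts

We need a function whose average responds linearly to a shift of the corruptions. We cannot test this on $B$, but we can test it on $Y$. At frequencies $|\omega|\le1/2$ the characteristic function of $Z$ stays away from zero. For functions built from these frequencies, passing the test on $Y$ turns out to be enough.

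> **Algorithm 1: ShiftCal**
>
> 1. Set $J=n^{11}$, $k_0=\lceil2\ln n\rceil$ and $\omega_0=0$. Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $[-\frac12,\frac12]$.
> 2. Over functions $\Psi(y)=\sum_{j=0}^Ja_je^{\mathrm i\omega_jy}$ with $a_j\in\mathbb C$, minimize $\sum_j|a_j|$ subject to
> $$\Big|\frac1n\sum_{t=1}^n\Psi(Y_t+u)-u\Big|\le n^{-3},\qquad u=0,1,\dots,k_0. \tag{2}$$
> 3. Put $\psi=\mathrm{Re}\,\Psi$. Return the $\hat f\in\mathcal F$ that minimizes $\min_{c\in\mathbb R}\sum_t(\psi(Y_t)-f(X_t)-c)^2$.

Step 2 is a second-order cone program, and a solution within a factor of two of the optimum suffices. We have not tried to reduce $J$.

### 4.2 CrossConv: Comparing Two Groups

Let $G_x$ be the law of $Z$ given $X=x$. The labels of group $x$ have average law $Q_x=P*G_x$. Hence $Q_1*G_0=Q_0*G_1$. This equation is linear in $(G_0,G_1)$ and does not involve $P$. It has many solutions, but we will show that every approximate solution has nearly the right difference of means.

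For parameters $r>0$ and $T\ge1$, define
$$\lambda=\Lambda(hT/r),\qquad\kappa=\frac{\alpha}{r\lambda},\qquad w(\omega)=\min\Big\{\frac L\kappa,\ \frac1{|\omega|},\ \frac{\kappa}{\alpha\omega^2}\Big\}. \tag{3}$$
Then $\int w=4+2\ln(L/\alpha)\le CL$. Let $\mu$ be the probability measure with density proportional to $w$ on $[-T/r,T/r]$.

> **Algorithm 2: CrossConv**
>
> 1. Set $r=2$ and $T=\ln n$. For $x\in\{0,1\}$ let $\hat q_x(\omega)=\frac2n\sum_{t:X_t=x}e^{\mathrm i\omega Y_t}$.
> 2. Over probability measures $G_0',G_1'$ on $\frac1n\mathbb Z\cap[-1,1]$, with characteristic functions $g_0',g_1'$, minimize $\int|\hat q_1g_0'-\hat q_0g_1'|\,d\mu$.
> 3. Return $\hat\theta=\mathrm{mean}(G_1')-\mathrm{mean}(G_0')$.

The objective is an expectation of convex Lipschitz functions on a polytope. Projected stochastic subgradient descent reaches expected suboptimality $n^{-1/2}$ in polynomial time, which is all that we use.

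### 4.3 A Fixed Robust Loss Is Inconsistent

**Proposition 3 (Lower bound for the Huber estimator).** *For every threshold $\rho>0$ there is an instance with $\theta=0$ and $P(\{0\})>1/2$ on which the population Huber locations of the two groups differ by at least $1/2$.*

The corruptions push the clean labels onto the bend of the Huber score, where a difference in variance is read as a difference in location. The proof is in Appendix A.

## 5 Analysis

All of our upper bounds follow from one inequality.

**Theorem 4.** *Let $P\in\mathcal P(\alpha,h)$, $r>0$, $r\ge h$ and $T\ge1$, and define $\kappa,w$ by (3). Let $\eta:\mathbb R\to\mathbb C$ be integrable and put $F(\omega)=\int\eta(u)e^{\mathrm i\omega u}du$. Then*
$$\Big|\int\eta\Big|\le\frac{CL}\kappa\int_{|\omega|\le T/r}|\omega\varphi(\omega)F(\omega)|\,w(\omega)\,d\omega+Ce^{-T}\|\eta\|_1+C\int_{|u|>r}|\eta|. \tag{4}$$

Suppose that $\eta$ is the difference of the tail functions of two laws. The left side of (4) is then the difference of their means. The quantity $|\omega\varphi F|$ is the distance between their characteristic functions after corruption.

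*Proof (Sketch).* Take $r=1$, $h=0$ and $\eta$ supported in $[-1,1]$. The right side controls $F$ only where $\varphi$ is not small, and $\varphi$ may vanish on long intervals.

Run a random walk $S_m$ from frequency $0$, with Cauchy steps of scale $\alpha$. Because $\eta$ has bounded support, $\ln|F(S_m)|$ drops by at most $\alpha$ per step in expectation. Stop when $\sum_{j\le m}|\varphi(S_j)|$ crosses a uniform threshold in $(0,1)$. The random threshold puts a factor $|\varphi|$ in the density of the stopping point.

It remains to show that the walk stops after $O(1/\alpha)$ steps on average. Restart the sum from every past position of one walk. The expected stopping time is bounded by the expected number of restarts whose sums are still below $1$. The exponentials $b\mapsto e^{\mathrm iS_jb}$ of these restarts are nearly orthogonal in $L^2(P)$. They all agree on the atom, so there are only $O(1/\alpha)$ of them. The full proof is in Appendix B. ∎

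By duality, Theorem 4 produces label transformations.

**Corollary 5.** *In the setting of Theorem 4 there is a function $a:[-T/r,T/r]\to\mathbb C$ with $|a|\le(CL/\kappa)w$ and*
$$\Big|\int a(\omega)\varphi(\omega)(e^{\mathrm i\omega u}-1)\,d\omega-u\Big|\le Cre^{-T}\qquad\text{for all }|u|\le r .$$
*If $h=0$, one may take $T=\infty$. In that case, with $r=1$, the function $\psi(y)=\mathrm{Re}\int a(\omega)(e^{\mathrm i\omega y}-\varphi(\omega))\,d\omega$ satisfies $|\psi|\le CL^2/\alpha$ and $\int\psi(z+b)\,dP(b)=z$ for all $|z|\le1$.*

Applying the corollary to the empirical law of the labels gives the guarantee for Step 2 of ShiftCal.

**Proposition 6.** *In the setting of Theorem 1, let $\Gamma=CL^2\ln n/\alpha$. With probability at least $1-n^{-6}$, the program (2) is feasible, its solution has $\sum_j|a_j|\le\Gamma$, and*
$$\sup_{|z|\le1}\Big|\int\psi(z+b)\,dP(b)-(z-\mathbb EZ)\Big|\le C\Gamma\sqrt{\frac{\ln n}n}.$$

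**Discussion.** The bias bound holds for each value $z$ of the clean label. It therefore holds for every conditional law of $Z$ at once, which is why the covariates play no role. The magnitude in Corollary 5 is optimal up to the factor $L^2$. Indeed, if $B$ is uniform on $1/\alpha$ consecutive integers, then $1=\mathbb E\psi(1+B)-\mathbb E\psi(B)\le2\alpha\|\psi\|_\infty$.

## 6 Contextual Bandits

In round $t\le n$, a context $x_t$ and rewards $Z_t(1),\dots,Z_t(K)\in[-1,1]$ are drawn i.i.d. The mean rewards are $f^*(x,a)$, for some $f^*$ in a finite class $\mathcal F$ with values in $[-1,1]$. The learner sees $x_t$, plays $a_t$ and observes $Z_t(a_t)+B_t$. Its regret is $\sum_t[\max_af^*(x_t,a)-f^*(x_t,a_t)]$.

We assume that the average law of the corruptions over each epoch $2^m\le t<2^{m+1}$ lies in $\mathcal P(\alpha,1)$. We run the epoch algorithm of Simchi-Levi and Xu (2022) with ShiftCal as its regression routine. That algorithm uses only differences between predicted rewards, so the unknown constant does not affect it.

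**Theorem 7.** *For known $\alpha$ and $n\ge\max(3,\alpha^{-2})$, this algorithm has expected regret at most*
$$\frac{CL^2\ln n}\alpha\sqrt{Kn\ln(n|\mathcal F|)}$$
*and makes $O(\log n)$ least squares fits. Conversely, let $\alpha\le1/4$, $K\ge2$ and $dK\le\alpha^2n$. There is a class of size $K^d$ on which every algorithm has worst-case expected regret at least $c\sqrt{dKn}/\alpha$.*

## 7 Heavy-tailed Clean Labels

Return to two groups, and replace boundedness by $\mathbb E[|Z|^p\mid X]\le1$ for some $p>1$. In CrossConv, take $r=2(\alpha\sqrt n)^{1/p}$. Let $G_0',G_1'$ range over the laws on $\frac1n\mathbb Z\cap[-n,n]$ whose $p$-th absolute moment is at most $1$.

**Theorem 8.** *Let $h=0$, $\alpha\le1/4$ and $n\ge\alpha^{-2}$. This estimator has risk at most $CL^2(\alpha\sqrt n)^{-(1-1/p)}$. Every estimator has worst-case risk at least $c(\alpha\sqrt n)^{-(1-1/p)}$.*

For $p=2$, the moment condition used by Diakonikolas et al. (2023b), error $\epsilon$ thus requires $\alpha^{-2}\epsilon^{-4}$ samples, up to powers of $L$.

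## 8 Conclusion

Oblivious corruptions can be removed from bounded labels without any assumption on how the noise depends on the covariates. This gives near-optimal regression and contextual bandit guarantees for arbitrary classes, and the exact dependence on $n$ in noisy location estimation.

Two questions remain. Our bounds for location estimation differ by a factor $L^3$, and we do not know whether the rate at $h=0$ is exactly $1/(\alpha\sqrt n)$. Also, the running time of ShiftCal is a large polynomial, and a nearly linear time version would be useful.

## Appendix A. Proof of Proposition 3

Let $\mathrm{clip}$ denote projection onto $[-\rho,\rho]$, and put $\delta=\min(\rho,1)/2$. Let $B=0$ with probability $\rho/(2\rho-\delta)>1/2$, and $B=2\rho+3$ otherwise. Take $Z=0$ in group $0$, and $Z$ uniform on $\{\pm1\}$ in group $1$.

The Huber location $m$ solves $\mathbb E\,\mathrm{clip}(m-Y)=0$. For $m\le\rho+1$ every corrupted label contributes $-\rho$, so the equation becomes $\mathbb E\,\mathrm{clip}(m-Z)=\rho-\delta$.

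The solution is $\rho-\delta$ in group $0$ and $\rho+1-2\delta$ in group $1$. Each is the unique root, because $m\mapsto\mathbb E\,\mathrm{clip}(m-Y)$ is monotone and is strictly increasing there. The difference is $1-\delta\ge1/2$. ∎

## Appendix B. Proof of Theorem 4

Inequality (4) is invariant under rescaling of the line, and translating $P$ does not change $|\varphi|$. We may therefore assume that $r=1$, $h\le1$ and $P([-h,h])\ge\alpha$. Then $\kappa=\alpha/\lambda\le1$.

**Notation.** Let $S_0=0,S_1,S_2,\dots$ be a random walk whose steps have the Cauchy density $\kappa/(\pi(\kappa^2+x^2))$. Let $\xi$ denote one step. Recall that $S_m$ is Cauchy with scale $m\kappa$. Define
$$A_m=\sum_{j=1}^m|\varphi(S_j)|,\qquad\tau=\min\{m\ge1:A_m\ge1\}.$$

### B.1 Intermediate Results

**Lemma 9 (Drift).** *Let $F$ be the Fourier transform of an integrable $\eta$ supported in $[-1,1]$. Then $\mathbb E\ln|F(x+\xi)|\ge\ln|F(x)|-\kappa$ for every real $x$.*

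*Proof.* Assume $F(x)\ne0$, since otherwise there is nothing to prove. Move the mass of $\eta$ to the nearest multiples of $1/m$, and let $F_m$ be the transform of the result. Then $F_m\to F$ pointwise and $|F_m|\le\|\eta\|_1$.

The function $e^{\mathrm i\omega}F_m(\omega)$ is a polynomial of degree at most $2m$ in $e^{\mathrm i\omega/m}$. Hence $|F_m(\omega)|$ is a constant times a product of at most $2m$ factors $|1-ve^{\mathrm i\omega/m}|$ with $|v|\le1$.

The law of $e^{\mathrm i\xi/m}$ is the Poisson kernel of the unit disc at the point $\varrho=e^{-\kappa/m}$. So for $|v|\le1$,
$$\mathbb E\ln|1-ve^{\mathrm i\xi/m}|=\ln|1-\varrho v|\ge\ln|1-v|-\frac\kappa{2m}.$$
The inequality holds because $|1-\varrho v|^2-\varrho|1-v|^2=(1-\varrho)(1-\varrho|v|^2)\ge0$.

Summing over the factors proves the claim for $F_m$. Since $\ln|F_m|$ is uniformly bounded above, the reverse Fatou lemma passes the claim to $F$. ∎

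**Lemma 10 (Recurrence).** *For every integer $N\ge1$, $\ \mathbb E\min(\tau,N)\le48\,\Lambda(N\kappa h)/\alpha$.*

*Proof.* Call $j\in\{0,\dots,N-1\}$ *active* if
$$\sum_{l=j+1}^{N-1}|\varphi(S_l-S_j)|<1 .$$
This event has probability $\mathbb P(\tau>N-1-j)$. The expected number of active indices is therefore $\mathbb E\min(\tau,N)$.

Partition the line into cells of length $1/h$, with a single cell if $h=0$. Let $I$ be the set of active $j$ for which $S_j$ lies in a given cell, and let $k=|I|$. For $|b|\le h$, the phases $S_jb$ with $j\in I$ lie in an interval of length $1$. Thus $|\sum_{j\in I}e^{\mathrm iS_jb}|^2\ge k^2\cos^2(1/2)\ge\frac34k^2$. It follows that
$$\tfrac34\alpha k^2\le\int\Big|\sum_{j\in I}e^{\mathrm iS_jb}\Big|^2dP(b)\le k+2\sum_{j\in I}\ \sum_{l\in I,\,l>j}|\varphi(S_l-S_j)|\le3k .$$
So each cell accounts for at most $4/\alpha$ active indices. This proves the lemma when $h=0$.

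For $h>0$, let $M$ be the number of cells visited by $S_0,\dots,S_{N-1}$. Suppose that a cell is first visited at time $j<N$. Charge to it every time $l\in[j,j+N)$ with $|S_l-S_j|\le1/h$. By the strong Markov property, its conditional expected charge is
$$\sum_{m=0}^{N-1}\frac2\pi\arctan\frac1{m\kappa h}\ \ge\ \sum_{m=0}^{N-1}\frac1{2(1+m\kappa h)}\ \ge\ \frac N{2\Lambda(N\kappa h)} .$$
Only times below $2N$ are charged, each to at most three cells. Hence $\mathbb EM\le12\Lambda(N\kappa h)$. Multiplying by $4/\alpha$ finishes the proof. ∎

**Lemma 11 (Displacement).** *For a bounded stopping time $\sigma$ and $x>0$, $\ \mathbb P(|S_\sigma|\ge x)\le2\kappa\,\mathbb E\sigma/x$.*

*Proof.* Let $g(s)=x^2/(s^2+x^2)$. Scales add under convolution of Cauchy densities, so
$$\mathbb Eg(s+\xi)=\frac{x(x+\kappa)}{s^2+(x+\kappa)^2}\ge\frac x{x+\kappa}\,g(s)\ge g(s)-\frac\kappa x .$$
Optional stopping gives $\mathbb E[1-g(S_\sigma)]\le\kappa\mathbb E\sigma/x$. Finally, $1-g(s)\ge1/2$ when $|s|\ge x$. ∎

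### B.2 Main Argument

Let $N=\lceil T/\kappa\rceil\le2T/\kappa$. Let $U$ be uniform on $(0,1)$, independent of the walk and revealed at time $0$. Define
$$\sigma=\min\big(N,\ \min\{m\ge1:A_m\ge U\}\big),\qquad\mathcal G=\{A_\sigma\ge U,\ |S_\sigma|\le T\}.$$

**Duration.** We have $\sigma\le\min(\tau,N)$, and Lemma 10 gives $\kappa\,\mathbb E\min(\tau,N)\le96$. By Markov's inequality and Lemma 11,
$$\kappa\,\mathbb E\sigma\le96,\qquad\mathbb P(\mathcal G^c)\le\mathbb P(\tau>N)+\mathbb P(|S_\sigma|>T)\le C/T. \tag{5}$$
For $1\le m\le N$, Lemma 10 and $\Lambda(x)\le1+x$ give $\mathbb P(\tau>m)\le48/(\alpha m)+48h/\lambda$. Moreover $\lambda^2\ge hT$ and $\alpha N\le2T\lambda$, so $(h/\lambda)^4\le2/(\alpha N)$. Therefore
$$\mathbb P(\tau>m)\le C(\alpha m)^{-1/4}\qquad(1\le m\le N). \tag{6}$$

**Density of the stopping point.** The event $\{\tau\ge m\}$ is contained in $\{\tau>\lfloor m/2\rfloor\}$, which depends only on the first $\lfloor m/2\rfloor$ steps. The remaining steps up to time $m$ sum to a variable with density at most $2/(\pi\kappa m)$. By (6), the measure $\sum_{m=1}^N\mathbb P(S_m\in\cdot\,,\ \tau\ge m)$ therefore has density at most
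$$\frac C\kappa\sum_{m\ge1}\frac{\min\{1,(\alpha m)^{-1/4}\}}m\le\frac{CL}\kappa .$$
In particular, $S_\sigma$ has density at most $CL/\kappa$.

Given the walk, the event $A_{m-1}<U\le A_m$ has probability at most $|\varphi(S_m)|\mathbf 1\{\tau\ge m\}$. So for every measurable $g\ge0$,
$$\mathbb E[g(S_\sigma)\mathbf 1_{\mathcal G}]\le\frac{CL}\kappa\int_{-T}^Tg(\omega)|\varphi(\omega)|\,d\omega. \tag{7}$$

**Cost of the weight.** Put $\chi(\omega)=|\omega|w(\omega)=\min\{L|\omega|/\kappa,\,1,\,\kappa/(\alpha|\omega|)\}$. We claim that
$$\mathbb E\ln\frac1{\chi(S_\sigma)}\le\mathbb E\ln_+\frac\kappa{L|S_\sigma|}+\mathbb E\ln_+\frac{\alpha|S_\sigma|}\kappa\le C. \tag{8}$$
The first term is bounded because $S_\sigma$ has density at most $CL/\kappa$.

For the second term, let $s\ge1$ and $m=\lceil\sqrt s/\alpha\rceil$. We have $\mathbb P(\sigma>m)\le Cs^{-1/8}$, by (6) if $m<N$ and trivially otherwise. Lemma 11 applied to $\min(\sigma,m)$ then gives
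$$\mathbb P(\alpha|S_\sigma|/\kappa>s)\le Cs^{-1/8}+4s^{-1/2}.$$
Integrating against $ds/s$ proves (8).

**Conclusion.** Let $F_0$ be the transform of $\eta\mathbf 1_{[-1,1]}$, and put $\epsilon=\int_{|u|>1}|\eta|$. Then $|F-F_0|\le\epsilon$ everywhere. We may assume that $F_0(0)\ne0$. Lemma 9, optional stopping and (5) give
$$\ln|F_0(0)|\le\mathbb E\ln|F_0(S_\sigma)|+96 .$$
Let $V=\chi(S_\sigma)|F_0(S_\sigma)|\mathbf 1_{\mathcal G}+e^{-T}\|\eta\|_1$. Since $|F_0|\le\|\eta\|_1$, we have pointwise
$$\ln|F_0(S_\sigma)|\le\ln V+\ln\frac1{\chi(S_\sigma)}+T\mathbf 1_{\mathcal G^c}.$$
By (5), (8) and Jensen's inequality, $|F_0(0)|\le C\,\mathbb EV$. By (7) and $\chi\le1$,
$$\mathbb EV\le\frac{CL}\kappa\int_{-T}^T\chi|F||\varphi|\,d\omega+\epsilon+e^{-T}\|\eta\|_1 .$$
Since $|\int\eta|\le|F_0(0)|+\epsilon$, this proves (4). ∎

## Appendix C. Upper Bound in Theorem 1

### C.1 Proof of Corollary 5

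Let $C$ be the constant in (4). Map each step function $\eta$ on $[-r,r]$ to the pair
$$\big((CL/\kappa)\,\omega\varphi F,\ \ Ce^{-T}\eta\big)\in L^1([-T/r,T/r],w\,d\omega)\oplus L^1([-r,r]),$$
where the direct sum carries the sum of the two norms. By Theorem 4, $\int\eta$ is a well-defined linear functional of norm at most $1$ on the image.

By the Hahn–Banach theorem there are functions $v_1,v_2$, bounded by $1$, such that
$$\int\eta=\frac{CL}\kappa\int v_1\,\omega\varphi F\,w\,d\omega+Ce^{-T}\int v_2\,\eta .$$
Take $\eta=\mathbf 1_{[0,u]}$, or $\eta=-\mathbf 1_{[u,0]}$ if $u<0$. Then $\omega F=-\mathrm i(e^{\mathrm i\omega u}-1)$, and $a=-\mathrm i(CL/\kappa)v_1w$ has the stated properties.

If $h=0$, then $\kappa$ and $w$ do not depend on $T$. Let $T\to\infty$ in (4) and repeat the argument without the second component. The bound on $\psi$ follows from $|\psi|\le2\int|a|\le CL^2/\kappa$. ∎

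### C.2 Proof of Proposition 6

Let $\hat q(\omega)=\frac1n\sum_te^{\mathrm i\omega Y_t}$. Since $n\ge C$, we may assume throughout that $n$ is large.

**Feasibility.** We have $\alpha n\ge\sqrt n$. By the Chernoff bound, with probability at least $1-e^{-\sqrt n/8}$, at least $\alpha n/2$ corruptions lie in one interval of length $2$. The empirical law of the labels then belongs to $\mathcal P(\alpha/2,2)$. Fix such data.

Apply Corollary 5 to this empirical law with $T=5\ln n$ and $r=2T$. Here $\lambda=\Lambda(1)$. We obtain a function $a$ on $[-\frac12,\frac12]$ with
$$\int|a|\le\frac{CL^2\ln n}\alpha,\qquad\sup|a|\le\frac{CL^2\ln^2n}{\alpha^2}\le n^2,$$
and
$$\Big|\int a(\omega)\hat q(\omega)(e^{\mathrm i\omega u}-1)\,d\omega-u\Big|\le\frac1{4n^3}\qquad(0\le u\le k_0).$$
Set $a_j=a(\omega_j)/J$ for $j\ge1$, and $a_0=-\sum_{j\ge1}a_j\hat q(\omega_j)$. Then $\frac1n\sum_t\Psi(Y_t+u)$ is a Monte Carlo average for the last integral, and $\sum_{j\ge1}|a_j|$ is one for $\int|a|$.

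By Hoeffding's inequality, with probability at least $1-n^{-7}$ these $k_0+2$ averages are all accurate to $Cn^2\sqrt{\ln n/J}\le1/(4n^3)$. So (2) is feasible with slack, and its optimum is at most $\Gamma/2$.

**Accuracy.** Let $g$ be the characteristic function of $Z$. Then $\mathbb E\hat q=\varphi g$, and $|g|\ge1/2$ on $[-\frac12,\frac12]$. The frequencies are independent of the data. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-7}$,
$$\max_j|\hat q(\omega_j)-\varphi(\omega_j)g(\omega_j)|\le C\sqrt{\ln n/n}.$$
For the computed coefficients and $|z|\le1$, it follows that
$$\int\Psi(z+b)\,dP(b)=\sum_ja_j\hat q(\omega_j)\frac{e^{\mathrm i\omega_jz}}{g(\omega_j)}+O\Big(\Gamma\sqrt{\frac{\ln n}n}\Big). \tag{9}$$

Put $\zeta_j=e^{\mathrm i\omega_j}-1$, so that $|\zeta_j|\le1/2$. The fraction in (9) equals $\Phi(\zeta_j)$, where
$$\Phi(\zeta)=\frac{(1+\zeta)^z}{\mathbb E(1+\zeta)^Z}$$
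and powers take their principal values. For $|\zeta|\le3/4$, the number $1+\zeta$ has modulus in $[\frac14,\frac74]$ and argument in $[-\frac\pi3,\frac\pi3]$. So the numerator has modulus at most $4$, and the denominator has real part at least $1/8$. By Cauchy's estimate, $\Phi(\zeta)=\sum_kc_k\zeta^k$ with $|c_k|\le32(4/3)^k$. Differentiation gives $c_1=z-\mathbb EZ$.

The sum in (9) thus equals $\sum_kc_km_k$, where $m_k=\sum_ja_j\hat q(\omega_j)\zeta_j^k$. Now $m_k$ is the $k$-th forward difference at $0$ of the map $u\mapsto\frac1n\sum_t\Psi(Y_t+u)$. So (2) gives $|m_k-\mathbf 1\{k=1\}|\le2^kn^{-3}$ for $k\le k_0$. For every $k$ we also have $|m_k|\le\Gamma2^{-k}$. Therefore
$$\Big|\sum_kc_km_k-(z-\mathbb EZ)\Big|\le C(8/3)^{k_0}n^{-3}+C\Gamma(2/3)^{k_0}\le\frac{C\Gamma}{\sqrt n}.$$
Taking real parts completes the proof. ∎

### C.3 Main Argument

Let $f^\circ\in\mathcal F$ minimize $\mathrm{Var}(f-f^*)$, and let $\epsilon^2$ be the minimum. Write $\mathbb E_n$ for empirical averages, and set $\ell=\ln(n|\mathcal F|)$. For $f\in\mathcal F$ define
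$$g_f=f-f^\circ-\mathbb E(f-f^\circ),\qquad s_f^2=\mathbb Eg_f^2,\qquad\delta_f=C\big(s_f\sqrt{\ell/n}+\ell/n\big).$$

Consider the averages $\mathbb E_n[g_f(X)v]$, where $v$ is $g_f(X)$, or $f^\circ(X)-\mathbb Ef^\circ$, or $e^{\mathrm i\omega_jY}$ for some $0\le j\le J$. Given the frequencies, the summands are independent, are bounded by $16$, and have second moments at most $16s_f^2$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-6}$ each of these averages is within $\delta_f$ of its mean. We work on this event and on the event of Proposition 6.

Write $g,s,\delta$ for the quantities attached to $\hat f$. Put $R=\psi(Y)-f^\circ(X)+\mathbb Ef^\circ$ and $H(z)=\int\psi(z+b)\,dP(b)$.

For fixed $f$, the mean of $\mathbb E_n[g_f(X)e^{\mathrm i\omega Y}]$ is $\varphi(\omega)\mathbb E[g_f(X)e^{\mathrm i\omega Z}]$. Sum over the frequencies with coefficients $a_j$, and use $\sum_j|a_j|\le\Gamma$. With expectations taken over a fresh pair $(X,Z)$, we get
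$$\mathbb E_n[gR]\le\mathbb E\big[g(X)\big(H(Z)-f^\circ(X)\big)\big]+(\Gamma+1)\delta\le s\Big(\epsilon+C\Gamma\sqrt{\frac{\ln n}n}\Big)+(\Gamma+1)\delta .$$
The last step uses Proposition 6, $\mathbb Eg=0$, $\mathbb E[Z\mid X]=f^*(X)$ and the Cauchy–Schwarz inequality.

By optimality of $\hat f$, the empirical variance of $R-g$ is at most that of $R$. Equivalently,
$$\mathbb E_ng^2\le2\mathbb E_n[gR]+(\mathbb E_ng)^2-2\,\mathbb E_ng\;\mathbb E_nR .$$
Here $\mathbb E_ng^2\ge s^2-\delta$ and $|\mathbb E_nR|\le\Gamma+2$. The frequency $\omega_0=0$ gives $|\mathbb E_ng|\le\min(\delta,4)$. Hence
$$s^2\le Cs\big(\epsilon+\Gamma\sqrt{\ell/n}\big)+C\Gamma\ell/n ,$$
and so $s^2\le C(\epsilon^2+\Gamma^2\ell/n)$. Finally, $\mathrm{Var}(\hat f-f^*)\le2s^2+2\epsilon^2$. ∎

## Appendix D. Upper Bounds in Theorems 2 and 8

Let $g_x$ be the characteristic function of $G_x$, and put $e_x=|\hat q_x-\varphi g_x|$. The variable $\hat q_x(\omega)$ has mean $\varphi(\omega)g_x(\omega)$ and variance at most $2/n$. Hence $\mathbb Ee_x(\omega)\le\sqrt{2/n}$.

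Round $G_0$ and $G_1$ toward zero onto the grid. In both settings this gives a feasible pair. On the support of $\mu$ it changes each characteristic function by at most $(T+2)/n$. The objective at this pair is therefore at most $\int(e_0+e_1)\,d\mu+2(T+2)/n$. So the computed pair $(G_0',G_1')$ has expected objective at most $C/\sqrt n$.

Put
$$\nu=G_1*G_0'-G_0*G_1',\qquad\eta(u)=\nu((u,\infty)).$$
Then $\int\eta=\theta-\hat\theta$, and the transform $F$ of $\eta$ satisfies $\mathrm i\omega F=g_1g_0'-g_0g_1'$. Consequently
$$|\omega\varphi F|\le|\hat q_1g_0'-\hat q_0g_1'|+e_0+e_1 ,$$
and $\mathbb E\int|\omega\varphi F|\,d\mu\le C/\sqrt n$. Also $\|\eta\|_1\le4$. Theorem 4 and $\int w\le CL$ now give
$$\mathbb E|\hat\theta-\theta|\le\frac{CL^2r\lambda}{\alpha\sqrt n}+\frac Cn+C\,\mathbb E\int_{|u|>r}|\eta| .$$

In Theorem 2 we have $r=2$ and $\lambda\le\Lambda(h\ln n)$, and the last integral vanishes.

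In Theorem 8 we have $\lambda=1$. Each of the two convolutions in $\nu$ is the law of a variable $W$ with $\mathbb E|W|^p\le2^p$. It contributes at most $\mathbb E(|W|-r)_+\le2(r/2)^{1-p}$ to the last integral. Substituting $r=2(\alpha\sqrt n)^{1/p}$ gives the claim. ∎

## Appendix E. Upper Bound in Theorem 7

We follow the induction of Simchi-Levi and Xu (2022).

**Algorithm.** Let $m_0$ be the least $m$ with $2^m\ge\max(C,\sqrt n/\alpha)$. In epochs $m\le m_0$, play uniformly at random. This costs regret $O(\sqrt n/\alpha)$.

For $m>m_0$, run ShiftCal on the data of epoch $m-1$ to obtain $\hat f_m$. Set
$$e_m^2=\frac{CL^4\ln^2n\,\ln(n|\mathcal F|)}{\alpha^22^{m-1}},\qquad\gamma_m=\frac{\sqrt K}{10e_m},\qquad u_m=\frac K{\gamma_m}.$$
Let $\Delta_m(x,a)=\max_{a'}\hat f_m(x,a')-\hat f_m(x,a)$, and fix one greedy action for each context. Play every other action with probability $p_m(a|x)=1/(K+\gamma_m\Delta_m(x,a))$. Play the greedy action with the remaining probability.

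**Analysis.** Given the past, the data of an epoch follow model (1) with covariate $(x_t,a_t)$. By Theorem 1, with probability at least $1-2n^{-5/2}$ we have $\mathrm{Var}(\hat f_m-f^*)\le e_m^2$ under $p_{m-1}$ for every $m>m_0$. Adding a constant to $\hat f_m$ does not change $p_m$. We may therefore assume that $\mathbb E_{p_{m-1}}(\hat f_m-f^*)^2\le e_m^2$.

For a deterministic policy $\pi$, let $R(\pi)$ be its expected regret per round, and put
$$\hat R_m(\pi)=\mathbb E\Delta_m(x,\pi(x)),\qquad d_m(\pi)=\big|\mathbb E(\hat f_m-f^*)(x,\pi(x))\big| .$$
We show by induction that, for all $\pi$ and $m>m_0$,
$$R(\pi)\le2\hat R_m(\pi)+2u_m,\qquad\hat R_m(\pi)\le2R(\pi)+2u_m. \tag{10}$$

Set $\gamma_{m_0}=0$ and $\hat R_{m_0}=0$. Then $\mathbb E[1/p_{m-1}(\pi(x)|x)]\le K+\gamma_{m-1}\hat R_{m-1}(\pi)$ for every $m>m_0$. The Cauchy–Schwarz and AM–GM inequalities give
$$d_m(\pi)\le e_m\sqrt{K+\gamma_{m-1}\hat R_{m-1}(\pi)}\le\frac{\hat R_{m-1}(\pi)}{10}+\frac{u_m}8\le\frac{R(\pi)}5+\frac{u_m}2 .$$
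The last step is immediate for $m=m_0+1$. For larger $m$ it uses the induction hypothesis and $u_{m-1}=\sqrt2\,u_m$.

Let $\pi^*$ be an optimal policy, and let $\hat\pi$ be greedy for $\hat f_m$. From $R(\pi)\le\hat R_m(\pi)+d_m(\pi)+d_m(\pi^*)$ we get $R(\pi)\le\frac54(\hat R_m(\pi)+u_m)$. In particular $R(\hat\pi)\le\frac54u_m$. It follows that
$$\hat R_m(\pi)\le R(\pi)+d_m(\pi)+d_m(\hat\pi)\le\tfrac65R(\pi)+\tfrac54u_m .$$
This proves (10).

The rule $p_m$ is a mixture of deterministic policies, and $\sum_ap_m(a|x)\Delta_m(x,a)\le u_m$. By (10), its regret per round is at most $4u_m$. Summing $4\cdot2^mu_m$ over the epochs proves the bound. ∎

## Appendix F. Lower Bounds

All corruptions in this appendix are i.i.d., and their law may be revealed to the learner.

### F.1 Intermediate Results

**Lemma 12.** *Let $\alpha\le1/4$ and $\beta=(1-\alpha)/(1+\alpha)$. Let $P(j)=\alpha\beta^{|j|}$ for $j\in\mathbb Z$, so that $P\in\mathcal P(\alpha,0)$. Put $Q_s=P*\mathrm{Bernoulli}(s)$. Then $\mathrm{KL}(Q_s\|Q_{s'})\le9\alpha^2(s-s')^2$ for all $s,s'\in[0,1]$.*

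*Proof.* Since $1/\beta-1\le3\alpha$,
$$|P(j)-P(j-1)|\le3\alpha\min\{P(j),P(j-1)\}\le3\alpha\,Q_{s'}(j).$$
Hence $|Q_s(j)-Q_{s'}(j)|\le3\alpha|s-s'|\,Q_{s'}(j)$. Now use $\mathrm{KL}\le\chi^2$. ∎

We also use Le Cam's two-point bound. If the data laws of two instances have KL divergence at most $1$, then the minimax risk is at least a constant times the gap between their targets.

### F.2 Theorem 1

Let $X=0$ with probability $1/2$, and let $X$ be uniform on $\{1,\dots,d\}$ otherwise. Use Bernoulli labels with $f^*(0)=0$ and $f^*(j)\in\{0,\Delta\}$, where $\Delta=\sqrt{d/n}/(6\alpha)$. Take $P$ from Lemma 12.

Changing one value $f^*(j)$ changes the data law by at most $1/8$ in KL divergence. Moreover,
$$\mathrm{Var}(\hat f-f^*)\ge\frac1{4d}\sum_{j=1}^d\big(\hat f(j)-\hat f(0)-f^*(j)\big)^2 .$$
Assouad's lemma gives expected error at least $c\Delta^2$. ∎

### F.3 Theorem 7

We adapt the construction of Agarwal et al. (2012). There are $d$ equally likely contexts. In each one, an independent uniformly random action has Bernoulli reward with mean $\Delta=\sqrt{dK/n}/(9\alpha)$. The other actions have reward $0$. Take $P$ from Lemma 12.

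Fix a context, and fix the good actions of all other contexts. Compare with the instance in which the fixed context has no good action. By Lemma 12 and the chain rule, the KL divergence from that instance, averaged over the $K$ choices of good action, is at most $9\alpha^2\Delta^2n/(dK)=1/9$.

By Pinsker's inequality, the rule used in any round picks the good action of this context with probability at most $1/K+1/4\le3/4$. The expected regret is therefore at least $n\Delta/4$. ∎

### F.4 Theorems 2 and 8

**The parametric bound.** Take $P$ from Lemma 12, and let $Z=0$ in group $0$. In group $1$, compare $Z=0$ with $Z\sim\mathrm{Bernoulli}(\Delta)$, where $\Delta=1/(3\alpha\sqrt n)$. Le Cam's bound gives
$$\mathcal R(n,\alpha,h)\ge\frac c{\alpha\sqrt n}. \tag{11}$$
Multiplying both $Z$ and $B$ by $\Delta^{-1/p}$ preserves the divergence and keeps $\mathbb E[|Z|^p\mid X]\le1$. The gap becomes $\Delta^{1-1/p}$. This proves the lower bound in Theorem 8.

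**The logarithmic factor.** Let $\phi(x)=\frac2\pi\cdot\frac{x-\sin x}{x^3}$. This is a probability density with characteristic function $(1-|\omega|)_+^2$, and $\phi(x)\ge c/(1+x^2)$. Fix $C_0\ge1$ such that $\int_{|x|\le C_0\alpha}\phi\ge2\alpha$ for all $\alpha\le1/4$. Put
$$s=\frac h{C_0\alpha},\qquad D=\frac{\Lambda(s\ln n)}{46}.$$
We claim that $\mathcal R(n,\alpha,h)\ge cD/\sqrt n$.

Together with (11), the claim implies Theorem 2. If $h\ln n\le1$, then $\Lambda(h\ln n)\le2$ and (11) suffices. Otherwise $\ln(1+s\ln n)\le CL\ln(1+h\ln n)$, so $D\ge c\Lambda(h\ln n)/(\alpha L)$.

If $D\le\max(1,s)$, the claim follows from (11). Assume from now on that $D>\max(1,s)$. Let $k=\lceil22D/s\rceil\le23D/s$. Since $12D\le1+s\ln n$, the definition of $D$ gives
$$(12D)^k\le\sqrt n. \tag{12}$$

*The corruption.* Let $P$ have density $\frac1{2s}\phi(x/s)+\frac1{2D}\phi(x/D)$. Then $P\in\mathcal P(\alpha,h)$. Its characteristic function $\varphi$ is $2D$-Lipschitz and vanishes outside $[-1/s,1/s]$.

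*The clean labels.* Let $\delta=c_1/\sqrt n$ for a small constant $c_1\le1$, and define
$$v(x)=\frac\delta D\,\mathrm{sign}(x)\,\mathbf 1\{|x|\le D\}.$$
Let $u_0,\dots,u_{k-1}$ be equally spaced points from $-1$ to $1$, with Lagrange basis polynomials $\ell_j$. Let $\nu$ be the signed measure that puts mass $\int\ell_jv$ at $u_j$. Interpolation is exact on affine functions, so $\nu$ has total mass $0$ and first moment $\delta D$.

For $|x|\le D$,
$$|\ell_j(x)|\le\frac{(2D)^{k-1}}{(2/(k-1))^{k-1}\,j!\,(k-1-j)!}\le(6D)^{k-1}.$$
By (12), each mass of $\nu$ is at most $1/k$ in absolute value. So if $G$ is uniform on the nodes, then $G+\nu$ is also a probability measure on $[-1,1]$. Our two instances have $G_1=G$ and $G_1=G+\nu$, with $G_0=G$ in both.

*The divergence.* Write $\hat\nu$ and $\hat v$ for the Fourier transforms of $\nu$ and $v$. Let $|\omega|\le1/s$. On $[-D,D]$, interpolating $x\mapsto e^{\mathrm i\omega x}$ at the nodes has error at most $(2D/s)^k/k!\le4^{-k}$. Interpolating $x\mapsto xe^{\mathrm i\omega x}$ has error at most $(k+1)D4^{-k}$. Hence
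$$|\hat\nu-\hat v|\le2\delta\,4^{-k},\qquad|\hat\nu'-\hat v'|\le2\delta(k+1)D\,4^{-k}.$$
The interval $[-1/s,1/s]$ has length at most $k/D$. Plancherel's theorem for $v$ therefore gives
$$\int_{-1/s}^{1/s}|\hat\nu|^2\le\frac{C\delta^2}D,\qquad\int_{-1/s}^{1/s}|\hat\nu'|^2\le C\delta^2D .$$
The density of $P*G$ is at least $cD/(D^2+x^2)$. Applying Plancherel's theorem once more,
$$\chi^2\big(P*(G+\nu)\,\big\|\,P*G\big)\le C\int(P*\nu)(x)^2\Big(D+\frac{x^2}D\Big)dx\le CD\|\varphi\hat\nu\|_2^2+\frac CD\|(\varphi\hat\nu)'\|_2^2\le C\delta^2 .$$
For small $c_1$, the two data laws thus have KL divergence at most $1$. Their targets differ by $\delta D$, and Le Cam's bound proves the claim. ∎
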